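\documentclass[pra,twocolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Equivalence of saturated barren plateaus to designs of all orders,\\ and the volume of narrow gorges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barren plateaus of parameterized quantum circuits (PQCs) are diagnosed through a variance, and their narrow gorges are bounded through Chebyshev's inequality. We prove that for layered PQCs the variance determines much more. Suppose that at some depth the mean squared fluctuation of the cost is at most $3/2$ times its infinite-depth value, for all input states and all observables in the dynamical Lie algebra. Then moments of every order converge exponentially, on a depth scale that is only polynomially larger and does not depend on the order. This holds for every architecture and every dynamical Lie group. Hence an $n$-qubit ansatz saturates its variance at polynomial depth if and only if it forms $t$-designs over its group at depth $t\poly(n)$ for all $t$. On a plateau of variance $\sigma^2$, Chebyshev's bound $\sigma^2/\delta^2$ on the volume of a gorge of depth $\delta$ improves to a bound that falls exponentially with the number of layers until it reaches $e^{-\Omega(\delta/\sigma)}$. A second argument gives a similar decay for plateaus that have not saturated. As an application, a nearest-neighbor number-conserving ansatz forms designs over its group at depth linear in their order.
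\end{abstract}

\maketitle

\section{Introduction}

Variational quantum algorithms search for the minimum of a cost that is evaluated by a parameterized quantum circuit (PQC). Much of what is rigorously known about these cost landscapes comes from one statistic, the variance over random parameters. When it is exponentially small in the number of qubits $n$, the landscape has a \textit{barren plateau}~\cite{mcclean,cerezo,holmes}. For deep circuits the variance can be computed from the Lie algebra of the ansatz~\cite{ragone,fontana}.

Arrasmith, Holmes, Cerezo and Coles~\cite{arrasmith} proved that vanishing gradients, a vanishing cost variance and a \textit{narrow gorge} around any deep minimum are the same phenomenon. They also asked, more broadly, which landscapes a PQC can have. Their step from the variance to the gorge is Chebyshev's inequality, which leaves the actual size of the gorge open. The variance of an expressive ansatz drops with depth to an exponentially small floor and stays there, and so does Chebyshev's bound. For a Haar-random unitary the true volume is doubly exponentially small. Can a landscape have the variance of a fully random circuit, and yet keep wide gorges and atypical higher moments at far greater depths?

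With discrete parameters it can. Take an ansatz of Clifford gates and Pauli rotations, with a stabilizer input and a Pauli observable, and allow only Clifford angles. This changes no second moment. The cost now takes only the values $0$ and $\pm1$, so when its mean is zero, Chebyshev's inequality for a deviation of one is an equality at every depth.

Excluding such behavior requires control of high moments, which has been obtained for one family of circuits at a time. For circuits of Haar-random two-qubit gates, work beginning with Ref.~\cite{bhh} led to a convergence rate independent of the order $t$, first for $t\le O(2^{n/2})$~\cite{chen} and recently with a constant spectral gap~\cite{baer}. Comparison arguments extend such results to other universal local gates~\cite{yada}. They do not cover an ansatz that is not universal, or one for which no efficient compilation of two-qubit gates is known. Varj\'u's theorem~\cite{varju} relates high to low moments on any compact semisimple group, but its constants and its starting order depend on the group.

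In this work we show that, for layered PQCs with continuous angles, second moments control all moments. Once the variance has reached its floor, moments of every order converge on a single depth scale, which is larger by a polynomial factor. No assumption is made on locality, universality or the Lie algebra. It follows that gorges keep shrinking exponentially with depth long after the variance has stopped changing.

We begin with the necessary background and then state the results. We next apply them to number-conserving circuits, and end with a discussion. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

We first fix the class of circuits. We then define saturation of a plateau, the measures of expressibility that we use, and the volume of a gorge.

\subsection{Cost Functions and PQC Structure}

Let $d=2^n$. A \textit{block} is a circuit $\prod_{j=1}^{b}e^{-i\theta_jH_j}W_j$ with arbitrary fixed unitaries $W_j$. Each generator $H_j$ has integer eigenvalues, lying in an interval of length $w$. The involutory generators of Ref.~\cite{arrasmith} have $w=2$. Sums of commuting Pauli strings, as in the QAOA for MaxCut, are also allowed. The ansatz repeats the block $L$ times, and all $bL$ angles are independent and uniform in $[0,2\pi]$.

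Moving the fixed gates to the end of the block only conjugates the generators. We may therefore write the block as $We^{-i\theta_bH_b}\cdots e^{-i\theta_1H_1}$. Moving every $W$ to the end of the circuit, and absorbing $W^L$ in the observable, gives
\begin{equation}\label{eq:cost}
C=\Tr[O\,U_L\rho\,U_L^\dagger],\qquad U_L=R_L\cdots R_1 .
\end{equation}
Here $R_\ell$ is a product of $b$ rotations with generators $W^{1-\ell}H_jW^{\ell-1}$.

The \textit{dynamical Lie algebra} $\g$ is generated by $iH_1,\dots,iH_b$. The rotations generate a compact connected group $G$ with Lie algebra $\g$. Except in Theorem~\ref{thm:unsat}, we assume $W\g W^\dagger=\g$, so that every $R_\ell$ generates the same group. This is automatic if there are no fixed gates, and it can always be arranged by merging consecutive blocks.

The algebra $\g$ is the sum of its center and of simple ideals $\g_\alpha$. We write $D_\alpha=\dim\g_\alpha$ and $D=\sum_\alpha D_\alpha<4^n$, and exclude the abelian case $D=0$. The extent to which the generators move these ideals is measured by
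\begin{equation}\label{eq:f}
f_{j\alpha}=\frac{\Tr_{\alpha}(\ad_{H_j}^2)}{w^2D_\alpha},\qquad
f=\max_{p}\min_\alpha\sum_jp_jf_{j\alpha}.
\end{equation}
Here $\ad_H=[H,\cdot]$, the trace is over the complexification of $\g_\alpha$, and $p$ runs over probability vectors. On each ideal the maps $\ad_{H_j}$ have no common kernel, so their ranks add up to at least $D_\alpha$. Their eigenvalues are integers, and hence
\begin{equation}\label{eq:flower}
1/(bw^2)\le f\le1 .
\end{equation}
For Pauli generators of $\mathfrak{su}(d)$ one has $f\ge1/2$.

\subsection{Barren Plateaus}

We write $\E$ for the average over the angles and $\E_g$ for the average over a Haar-random $g\in G$. Let $\bar C$ and $\sigma^2$ be the mean and variance of the cost when $U_L$ is replaced by $g$. These are the infinite-depth values. For $O\in i\g$ one has~\cite{ragone,fontana}
\begin{equation}
\sigma^2=\sum_\alpha\frac{\|\rho_\alpha\|_2^2\,\|O_\alpha\|_2^2}{D_\alpha},
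\end{equation}
where the subscript $\alpha$ denotes the Hilbert--Schmidt projection onto $i\g_\alpha$. If $\g\supseteq\mathfrak{su}(d)$, this covers every observable up to an additive constant. Our hypothesis is that the block is deep enough for this formula to be roughly correct as an upper bound.

\begin{definition}[Saturation]\label{def:sat}
A block is saturated if, for every state $\rho$, pure or mixed, and every $O\in i\g$, the cost with $L=1$ satisfies
\begin{equation}\label{eq:sat}
\E\,(C-\bar C)^2\le\tfrac32\,\sigma^2 .
\end{equation}
\end{definition}

Conjugation by $W$ preserves the Haar measure of $G$, so every $R_\ell$ is saturated if the first one is. When $\sigma^2$ is exponentially small, Eq.~\eqref{eq:sat} is a barren plateau in the form of cost concentration~\cite{arrasmith,miao}. This is the plateau that depth produces~\cite{mcclean}.

\subsection{Expressibility}

Expressibility at order $t$ is measured by the operator norm
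\begin{equation}
\lambda_t(L)=\big\|\E\,U_L^{\otimes t}\otimes\bar U_L^{\otimes t}-\E_g\,g^{\otimes t}\otimes\bar g^{\otimes t}\big\| .
\end{equation}
It equals the largest value of $\|\E\,\pi(U_L)\|$ over the nontrivial irreducible representations $\pi$ contained in $g^{\otimes t}\otimes\bar g^{\otimes t}$. All orders are therefore bounded by
\begin{equation}
\lambda_\infty(L)=\sup_\pi\|\E\,\pi(U_L)\| ,
\end{equation}
where $\pi$ runs over all nontrivial irreducible unitary representations of $G$.

Let $\varepsilon_t$ be the diamond distance between the $t$-fold twirls by $U_L$ and by $g$. The ansatz is an $\varepsilon$-approximate \textit{$t$-design} over $G$ if $\varepsilon_t\le\varepsilon$. The usual inequalities between Schatten norms give
\begin{equation}\label{eq:norms}
d^{-t/2}\lambda_t\le\varepsilon_t\le d^{t}\lambda_t .
\end{equation}
It is well known that a small $\lambda_2$ brings the variance close to its floor~\cite{mcclean,holmes,ragone}. We go from the variance to $\lambda_\infty$.

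\subsection{Narrow Gorges and Cost Concentration}

As in Ref.~\cite{arrasmith}, we measure a gorge by the fraction of parameter space on which the cost leaves the plateau.

\begin{definition}[Gorge Volume]
For $\delta>0$, set $\Vol_L(\delta)=\Pr\big(|C-\bar C|\ge\delta\big)$.
\end{definition}

For a saturated block, Chebyshev's inequality bounds this by $3\sigma^2/(2\delta^2)$. There is also a simple lower bound. Let $\|O\|\le1$, so that every partial derivative of $C$ is at most $w$ in modulus. If the cost deviates from $\bar C$ by $2\delta$ somewhere, it deviates by $\delta$ on a box around that point, and
\begin{equation}\label{eq:box}
\Vol_L(\delta)\ge\Big(\frac{\delta}{\pi wbL}\Big)^{bL}.
\end{equation}
We will see that the dependence on $L$ in Eq.~\eqref{eq:box} is close to the truth.

\section{Results}

For a representation $\pi$ and $H\in i\g$, define the Hermitian operator $H^\pi$ by $\pi(e^{-i\theta H})=e^{-i\theta H^\pi}$. We start by reducing the problem to a single gate.

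\begin{lemma}\label{lem:gate}
Let $U$ be a product of consecutive blocks. Let $H$ generate one of its gates, let $U_<$ be the part of $U$ before that gate, and put $\tilde H=U_<^\dagger HU_<$. If $P(\tilde H)$ projects onto the kernel of $\tilde H^\pi$, then for every vector $v$,
\begin{equation}
\|\E\,\pi(U)v\|^2\le\E\,\|P(\tilde H)v\|^2 .
\end{equation}
\end{lemma}

Indeed, the average of the chosen gate is $P(H)$, and the average of the later gates is a contraction. So the left side is at most $\|\E\,P(H)\pi(U_<)v\|^2$, and Jensen's inequality finishes the proof. Like the bound of gradients by cost differences in Ref.~\cite{arrasmith}, the lemma says that one angle cannot produce more variance than all angles together.

We must therefore show that a measurement of $\tilde H^\pi$ has a fair chance of giving a nonzero result, in every state and every representation. The next lemma, proved in Appendix~\ref{app:kurt}, shows that four moments are enough to detect this.

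\begin{lemma}\label{lem:kurt}
Let $\pi$ be an irreducible representation on which some $\g_\alpha$ acts nontrivially. Every block has a generator $H$ for which the eigenvalues of $H^\pi$, counted with multiplicity, have variance $m_2$ and fourth central moment $m_4$ obeying
\begin{equation}
m_2\ge w^2f/4,\qquad m_4\le3m_2^2/f .
\end{equation}
\end{lemma}

\subsection{Saturation implies designs of all orders}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ with the following property. For any PQC as in Section~\ref{sec:background} whose block is saturated, and every $L\ge1$,
\begin{equation}\label{eq:main}
\lambda_\infty(L)\le2e^{-L/\tau},\qquad\tau=\frac{c}{f^2}\ln\frac{2D}{f}.
\end{equation}
\end{theorem}

By Eq.~\eqref{eq:flower}, $\tau$ is polynomial in $n$, $b$ and $w$. For Pauli generators of $\mathfrak{su}(2^n)$ it is $O(n)$.

The proof, in Appendix~\ref{app:main}, uses Lemma~\ref{lem:gate} twice. The operator $\tilde H^\pi$ is linear in $\tilde H$ however large $\pi$ is. Its second moment is therefore controlled by saturation. This is enough for the representations that occur in fourth moments, because their eigenvalues are bounded. Once fourth moments have converged, Lemma~\ref{lem:kurt} handles all other representations at once.

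The first use follows Haah, Liu and Tan~\cite{haah}. They combined kernel projectors with the quadratic Casimir operator to obtain a gap of order $1/t$ for random Pauli rotations. The second use is an instance of the fourth moment method~\cite{berger}. With Eq.~\eqref{eq:norms}, the theorem gives the following.

\begin{corollary}\label{cor:design}
For every $t$ and $\varepsilon$, a saturated block repeated $L\ge\tau\,[\,nt\ln2+\ln(2/\varepsilon)]$ times is an $\varepsilon$-approximate $t$-design over $G$.
\end{corollary}

The constant $3/2$ in Definition~\ref{def:sat} can be replaced by any constant below $2$, but not by any constant above $2$. We show this at the end of Appendix~\ref{app:main}.

\subsection{Designs imply saturation}

For the converse we compare moments of the cost directly.

\begin{lemma}\label{lem:moments}
Let $O\in i\g$. Let $\lambda$ be the largest value of $\|\E\,\pi(U_L)\|$ over the nontrivial irreducible representations in the $k$-th symmetric power of $\bigoplus_\alpha\g_\alpha$. Then $\lambda\le\lambda_k(L)$, and
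\begin{equation}
\big|\E\,(C-\bar C)^k-\E_g(C-\bar C)^k\big|\le\lambda\,D^{k/2}\sigma^k .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:gorge}. In particular, $U_L$ is saturated as soon as $\lambda_2(L)\le1/(2D)$. This closes the circle.

\begin{theorem}\label{thm:equiv}
For a family of PQCs as in Section~\ref{sec:background} with $b,w\le\poly(n)$, the following are equivalent.
\begin{itemize}
\item[(i)] For some $L\le\poly(n)$, the circuit $U_L$, regarded as one block, is saturated.
\item[(ii)] For all $L$, $\lambda_\infty(L)\le2e^{-L/\poly(n)}$.
\item[(iii)] For all $t\ge1$ and $0<\varepsilon<1$, $U_L$ is an $\varepsilon$-approximate $t$-design over $G$ whenever $L\ge\poly(n)\,[\,t+\ln(1/\varepsilon)]$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main}, applied to the merged block, shows that (i) implies (ii). Equation~\eqref{eq:norms} shows that (ii) implies (iii). Finally, (iii) with $t=2$ and $\varepsilon=1/(2Dd)$ gives $\lambda_2\le1/(2D)$, and hence (i).

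\subsection{Saturated plateaus have shrinking gorges}

We can now replace Chebyshev's inequality, using no information about the cost other than $\sigma$.

\begin{theorem}\label{thm:gorge}
Suppose that the block is saturated. For every state $\rho$, every $O\in i\g$ and every $\delta>0$,
\begin{equation}\label{eq:gorge}
\Vol_L(\delta)\le15\exp\Big(-\min\Big\{\frac{\delta}{e\sigma},\ \frac{2L}{\tau\ln D}\Big\}\Big).
\end{equation}
\end{theorem}

See Appendix~\ref{app:gorge} for the proof. Consider a barren plateau with $b,w\le\poly(n)$ and $\delta\ge1/\poly(n)$. The gorge volume is then at most $15e^{-L/\poly(n)}$ up to exponentially large $L$, and doubly exponentially small beyond that.

Both terms in Eq.~\eqref{eq:gorge} are needed. By Eq.~\eqref{eq:box}, the exponent is at most of order $bL\ln(wbL/\delta)$ whenever a gorge of depth $2\delta$ exists. For the fidelity with a pure state and $G=\mathrm{SU}(d)$, one has $\sigma\approx1/d$, and the fidelity exceeds $\delta$ with Haar probability $(1-\delta)^{d-1}$.

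\subsection{Plateaus that have not saturated}

A variance can be exponentially small and still lie far above its floor. The example at the end of Appendix~\ref{app:main} shows that designs then need not form quickly. The gorges shrink nonetheless.

\begin{theorem}\label{thm:unsat}
Let the generators be traceless with $H_j^2=\openone$, and let the fixed gates be arbitrary. Suppose that for every state $\rho$ and every traceless $O$ with $\|O\|\le1$, the cost of one block has mean zero and variance at most $\eta$. Then for all such $\rho$ and $O$, and $0<\delta\le1$, the cost of $L$ blocks satisfies
\begin{equation}
\Pr\big(|C|\ge\delta\big)\le11\exp\Big(-\frac{\delta^2M}{100N}\Big),
\end{equation}
where
\begin{align*}
N&=\big\lceil64b^2\ln(2\sqrt d/\delta)\big\rceil,\\
M&=\big\lfloor\min\{L/(2N),\,(48b\eta)^{-1/3}\}\big\rfloor .
\end{align*}
\end{theorem}

For exponentially small $\eta$, this again falls exponentially with depth to a doubly exponentially small value. The proof, in Appendix~\ref{app:unsat}, uses no group theory. The plateau makes rotations in different blocks move the state in nearly orthogonal directions. Integration by parts then compares the cost with that of a weakly dephased circuit, whose landscape is flat. This is a form of Stein's method for concentration~\cite{chatterjee}. In a related spirit, Li~\cite{li} recently gave a direct argument for the complexity growth of random circuits.

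\section{Demonstration}

We illustrate the method on a nonuniversal ansatz. Take $n$ qubits on a line. One block has no fixed gates, and contains one rotation for each of the generators
\begin{equation}\label{eq:u1}
Z_i,\qquad Z_iZ_{i+1},\qquad S_i=\mathrm{SWAP}_{i,i+1}.
\end{equation}
All of them conserve the Hamming weight. Up to a constant, $i\g$ contains the Hamiltonian of any XXZ chain in a longitudinal field.

Li, Zheng and Liu~\cite{lzl} constructed circuits with conservation laws that form $2$-designs in polynomial time. Hearth \textit{et al.}~\cite{hearth} studied higher moments of number-conserving circuits through variational bounds and numerics. By Theorem~\ref{thm:equiv}, a second-moment calculation gives a polynomial convergence rate at all orders. We carry it out in Appendix~\ref{app:u1}.

\begin{corollary}\label{cor:u1}
The ansatz of Eq.~\eqref{eq:u1} satisfies $\lambda_\infty(L)\le2e^{-L/\poly(n)}$, and hence statement (iii) of Theorem~\ref{thm:equiv}. For a pure input of weight $k$, and $O\in i\g$ with $\|O\|\le1$,
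\begin{equation*}
\Vol_L(\delta)\le15\exp\Big(-\min\Big\{\frac{\delta}{e}\binom nk^{1/2},\ \frac{L}{\poly(n)}\Big\}\Big).
\end{equation*}
\end{corollary}

\section{Discussion}

We have shown that a layered PQC whose variance reaches its floor at polynomial depth converges to the Haar measure of its group at all orders, at an inverse-polynomial rate. On a barren plateau its gorges then shrink exponentially with depth. The latter conclusion also holds for unsaturated plateaus that affect all states and observables.

In practice, this means that a bound on $\lambda_2$, of the kind sought in the study of barren plateaus, is also a result about designs and large deviations. It also shows that a flat variance curve hides a continuing change in the landscape. Adding layers beyond saturation does not change the size of typical fluctuations, while the chance that a random point lies in a gorge keeps falling.

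The results have limits. The hypotheses are uniform in the state and the observable, so they cannot be checked on a single cost. The angles must be independent. We have not optimized the polynomial factors, and for circuits of Haar-random gates the specialized bounds of Refs.~\cite{chen,baer} are sharper. We do not know whether the factor $\ln D$ in $\tau$ is necessary.

Finally, the results bear on the question in Ref.~\cite{arrasmith} of which landscapes are possible. For a general function, and even for a circuit with discrete angles, the variance can be tiny while Chebyshev's inequality stays tight. A layered circuit with continuous angles cannot sustain this: if its second moments match the Haar measure, then after polynomially many repetitions per order so do all the others.

\onecolumngrid
\appendix

\section{Proof of Lemma~\ref{lem:kurt}}\label{app:kurt}

We first set up notation for this appendix and the next two. Let $\h=\bigoplus_\alpha i\g_\alpha$. This is a real space of traceless Hermitian matrices, of dimension $D$. We give it the Killing inner product $\langle X,Y\rangle=\Tr(\ad_X\ad_Y)$, and choose an orthonormal basis $\{e_a\}$ in which each $e_a$ lies in one ideal. For $g\in G$, the map $A_gY=g^\dagger Yg$ is orthogonal and preserves each ideal. By Schur's lemma $\sum_a\ad_{e_a}^2$ is a scalar on each ideal, and taking the trace shows that this scalar is one. Thus
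\begin{equation}\label{eq:casimir}
\sum_a[e_a,[e_a,Y]]=Y\qquad(Y\in\h).
\end{equation}

Let $\pi$ be irreducible, write $\tr$ for the normalized trace in $\pi$, and put $E_a=e_a^\pi$. The sum of $E_a^2$ over the basis of the ideal $\alpha$ is a scalar $\kappa_\alpha\ge0$. Put $\kappa=\sum_\alpha\kappa_\alpha$. By assumption $Y^\pi\ne0$ for some $Y\in\h$. Equation~\eqref{eq:casimir} gives $Y^\pi=2\kappa Y^\pi-2\sum_aE_aY^\pi E_a$, and the right side has norm at most $4\kappa\|Y^\pi\|$. Hence $\kappa\ge1/4$.

Let $H=H_j$ be a generator, and let $Y$ be its component in $\h$. The center acts by scalars, so
\begin{equation}\label{eq:split}
H^\pi=z+h,\qquad z\in\mathbb R,\qquad h=Y^\pi .
\end{equation}
Since $h$ is a linear combination of commutators, $\tr h=0$. The central moments of the spectrum of $H^\pi$ are therefore $m_k=\tr h^k$.

The bilinear form $\tr(X^\pi Y^\pi)$ on $\h$ is invariant. Distinct ideals are thus orthogonal for it, and on the ideal $\alpha$ it is a multiple of the Killing form. Summing over the basis shows that the multiple is $\kappa_\alpha/D_\alpha$. Consequently $m_2=w^2\sum_\alpha\kappa_\alpha f_{j\alpha}$. Averaging over $j$ with the optimal $p$ of Eq.~\eqref{eq:f}, we find a generator with
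\begin{equation}\label{eq:m2}
m_2\ge w^2f\kappa\ge w^2f/4 .
\end{equation}
This applies to every block, because conjugation by $W$ only permutes the ideals and so does not change $f$.

The bound on $m_4$ is modeled on proofs of matrix Khintchine inequalities~\cite{mackey}. Define the Hermitian operators $B_a=i[E_a,h]$. By Eq.~\eqref{eq:casimir} and cyclicity of the trace,
\begin{equation}
m_4=\sum_a\tr\big(h^3[E_a,[E_a,h]]\big)=\sum_a\big[2\tr(h^2B_a^2)+\tr(hB_ahB_a)\big]\le3\tr\Big(h^2\sum_aB_a^2\Big),
\end{equation}
where the last step is the Cauchy--Schwarz inequality. Now $B_a=(Te_a)^\pi$, where $TX=i[X,H]$ is a real linear map on $\h$ of norm at most $w$. Diagonalizing $TT^{\mathsf T}$ gives
\begin{equation}
\sum_aB_a^2=\sum_{a,a'}(TT^{\mathsf T})_{aa'}E_aE_{a'}\le w^2\kappa .
\end{equation}
Therefore $m_4\le3w^2\kappa\,m_2\le3m_2^2/f$, by Eq.~\eqref{eq:m2}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

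Each step below applies to any run of consecutive blocks.

\textit{Step 1: a lower bound on second moments.} On real symmetric matrices $S$ acting on $\h$, define
\begin{equation}
\Phi_\ell(S)=\E\,A_{R_\ell}SA_{R_\ell}^{\mathsf T},\qquad\Omega(S)=\E_g\,A_gSA_g^{\mathsf T}.
\end{equation}
Every linear functional on $\h$ is a multiple of $Y\mapsto\Tr[\rho Y]$ for some state $\rho$ close to $\openone/d$. Also, $\bar C=0$ when $O\in\h$. Saturation therefore says that $\Phi_\ell(YY^{\mathsf T})\le\frac32\Omega(YY^{\mathsf T})$ for all $Y\in\h$. In other words, $\Psi_\ell=3\Omega-2\Phi_\ell$ maps positive semidefinite matrices to positive semidefinite matrices. Invariance of the Haar measure gives $\Omega^2=\Omega$ and $\Psi_\ell\Omega=\Omega\Psi_\ell=\Omega$. Hence
\begin{equation}
\Phi_\ell\Phi_{\ell+1}=\tfrac14(3\Omega-\Psi_\ell)(3\Omega-\Psi_{\ell+1})=\tfrac34\Omega+\tfrac14\Psi_\ell\Psi_{\ell+1}.
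\end{equation}
Suppose that $U_<$ consists of two blocks followed by part of a third. Conditioning on that last part, we obtain, for every positive semidefinite quadratic form $Q$ on $\h$ and every $Y\in\h$,
\begin{equation}\label{eq:lower}
\E\,Q(A_{U_<}Y)\ge\tfrac34\,\E_g\,Q(A_gY).
\end{equation}

\textit{Step 2: convergence of fourth moments.} Let $\pi$ be a nontrivial irreducible representation contained in the complexification of $\h^{\otimes k}$, with $k\le4$. The center of $\g$ acts trivially on it. So Lemma~\ref{lem:kurt} applies, and $z=0$ in Eq.~\eqref{eq:split}. Let $U$ consist of three blocks, and choose $H$ in the third one by Lemma~\ref{lem:kurt}. Fix a unit vector $v$ and take $Q(X)=\|X^\pi v\|^2$. By Schur's lemma, $\E_g\,\pi(g)^\dagger h^2\pi(g)$ is the scalar $m_2$. Equation~\eqref{eq:lower} then gives
\begin{equation}
\E\,\|\tilde H^\pi v\|^2\ge\tfrac34m_2\ge\tfrac3{16}w^2f .
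\end{equation}
The eigenvalues of $\tilde H^\pi$ lie in $[-4w,4w]$, so $\|\tilde H^\pi v\|^2\le16w^2(1-\|P(\tilde H)v\|^2)$. By Lemma~\ref{lem:gate},
\begin{equation}
\|\E\,\pi(U)\|^2\le1-3f/256 .
\end{equation}
Averages over independent blocks multiply. Put
\begin{equation}
r=\Big\lceil\frac{512}{3f}\ln\frac{4D^2}{f^2}\Big\rceil .
\end{equation}
If $U_<$ contains at least $3r$ full blocks, we conclude that
\begin{equation}\label{eq:four}
\big\|\E\,A_{U_<}^{\otimes k}-\E_g\,A_g^{\otimes k}\big\|\le e^{-3fr/512}\le\frac{f^2}{4D^2}\qquad(k\le4).
\end{equation}

\textit{Step 3: all representations.} Now let $\pi$ be any nontrivial irreducible representation. If every $\g_\alpha$ acts trivially, then $\pi$ is one-dimensional. Since each block generates $\g$, it has a generator with $H^\pi\ne0$, and so $\E\,\pi(R_\ell)=0$.

Otherwise, let $U$ consist of $3r+1$ blocks, and choose $H$ in the last one so that Eq.~\eqref{eq:m2} holds. Let $Y$ and $z$ be as in Eq.~\eqref{eq:split}, and fix a unit vector $v$. Define a real random variable $\xi$ by drawing the angles and then measuring $(A_{U_<}Y)^\pi=\tilde H^\pi-z$ in the state $v$. Then
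\begin{equation}\label{eq:atom}
\E\,\|P(\tilde H)v\|^2=\Pr(\xi=-z).
\end{equation}
The moment $\E\,\xi^k$ is the contraction of $\E\,(A_{U_<}Y)^{\otimes k}$ with the tensor whose entries are $\langle v|E_{a_1}\cdots E_{a_k}|v\rangle$. The squared Euclidean norm of this tensor is at most
\begin{equation}
\sum_{a_1,\dots,a_k}\|E_{a_1}\cdots E_{a_k}v\|^2=\kappa^k .
\end{equation}
If $U_<$ were Haar distributed, the contraction would equal $m_k$, by Schur's lemma. We have $\langle Y,Y\rangle\le w^2D$ and $w^2\kappa\le m_2/f$. So Eq.~\eqref{eq:four} gives
\begin{equation}
|\E\,\xi^k-m_k|\le\frac{f^2}{4D^2}(w^2\kappa D)^{k/2}\le\tfrac14m_2^{k/2}\qquad(k\le4).
\end{equation}
The error scales with $m_2$, which is why it is harmless in arbitrarily large representations.

Let $\xi'$ be an independent copy of $\xi$. Using $m_1=0$, Lemma~\ref{lem:kurt} and $f\le1$,
\begin{equation}
\E\,(\xi-\xi')^2\ge2\big(\tfrac34-\tfrac1{16}\big)m_2=\tfrac{11}8m_2,\qquad
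\E\,(\xi-\xi')^4\le16\,\E\,\xi^4\le52\,m_2^2/f .
\end{equation}
The Cauchy--Schwarz inequality now yields
\begin{equation}
2\Pr(\xi\ne-z)\ge\Pr(\xi\ne\xi')\ge\frac{[\E\,(\xi-\xi')^2]^2}{\E\,(\xi-\xi')^4}\ge\frac f{28}.
\end{equation}
By Eq.~\eqref{eq:atom} and Lemma~\ref{lem:gate}, $\|\E\,\pi(U)\|\le(1-f/56)^{1/2}\le e^{-f/112}$. Cutting $U_L$ into runs of $3r+1$ blocks, we get
\begin{equation}
\lambda_\infty(L)\le\exp\Big(-\frac f{112}\Big\lfloor\frac L{3r+1}\Big\rfloor\Big)\le2\exp\Big(-\frac{fL}{112(3r+1)}\Big).
\end{equation}
This is Eq.~\eqref{eq:main}. \qed

\textit{The constant in Definition~\ref{def:sat}.} Suppose that Eq.~\eqref{eq:sat} holds with a constant $K\in(1,2)$. Then $\Psi_\ell=(K\Omega-\Phi_\ell)/(K-1)$ preserves positivity, and $\Phi_\ell-\Omega=-(K-1)(\Psi_\ell-\Omega)$. For odd $s$, it follows that
\begin{equation}
\Phi_1\cdots\Phi_s=[1+(K-1)^s]\,\Omega-(K-1)^s\,\Psi_1\cdots\Psi_s .
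\end{equation}
Hence $O(1/(2-K))$ blocks together are saturated.

Now fix $K>2$, and take $d\ge8$ with $2(d+1)/d<K$. Under $\mathrm{SO}(d)$, the traceless Hermitian matrices split into two inequivalent irreducible parts, each of dimension at least $d(d-1)/2$. The second moment of a traceless cost over $\mathrm{SO}(d)$ is therefore at most $2(d+1)/d$ times its value over $\mathrm{SU}(d)$. Take a sufficiently deep block of Pauli rotations that generate $\mathfrak{so}(d)$. Append one gate whose generator is one of these Pauli strings, conjugated by a unitary near the identity so that it leaves $i\,\mathfrak{so}(d)$. The Lie algebra becomes $\mathfrak{su}(d)$, and for a small tilt Eq.~\eqref{eq:sat} holds with constant $K$. Let the tilt tend to zero, with $n$, $b$ and $f$ unchanged. For any fixed $L$, the vector $\sum_x|xx\rangle$ in the irreducible representation $\mathrm{Sym}^2(\mathbb C^d)$ becomes invariant under $U_L$ in this limit. So $\lambda_\infty(L)\to1$, and Theorem~\ref{thm:main} fails for this $K$.

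\section{Proofs of Lemma~\ref{lem:moments} and Theorem~\ref{thm:gorge}}\label{app:gorge}

Let $Y$ be the component of $O$ in $\h$, and define $X\in\h$ by $\langle X,\cdot\rangle=\Tr[\rho\,\cdot\,]$. The central part of $O$ contributes the constant $\bar C$. So
\begin{equation}
C-\bar C=\langle X,A_{U_L}Y\rangle=\sum_\alpha\langle X_\alpha,A_{U_L}Y_\alpha\rangle,\qquad
\sigma^2=\sum_\alpha\frac{\|X_\alpha\|^2\|Y_\alpha\|^2}{D_\alpha},
\end{equation}
where the norms are Killing norms and the second identity is Schur orthogonality. Neither expression changes if we drop the ideals on which $X_\alpha$ or $Y_\alpha$ vanishes, and rescale the other pairs reciprocally so that $\|X_\alpha\|=\|Y_\alpha\|$. After doing so, the Cauchy--Schwarz inequality gives
\begin{equation}
\|X\|\|Y\|=\sum_\alpha\|X_\alpha\|\|Y_\alpha\|\le\sqrt D\,\sigma .
\end{equation}
We have $(C-\bar C)^k=\langle X^{\otimes k},A_{U_L}^{\otimes k}Y^{\otimes k}\rangle$, and both tensors are symmetric. The two averages in Lemma~\ref{lem:moments} therefore differ by at most $\lambda(\|X\|\|Y\|)^k\le\lambda D^{k/2}\sigma^k$. Finally, $\h^{\otimes k}$ is contained in the representation $g^{\otimes k}\otimes\bar g^{\otimes k}$, so $\lambda\le\lambda_k(L)$. This proves the lemma.

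For the theorem we use two published results.
\begin{itemize}
\item For a nontrivial holomorphic Hamiltonian circle action on a compact connected K\"ahler manifold, the image of the Liouville measure under the Hamiltonian has a log-concave density~\cite{graham}.
\item A real random variable $Z$ with a log-concave density and $\E Z^2\le1$ satisfies $\Pr(|Z|>s)\le e^{1-s}$ for all $s\ge0$~\cite{lv}. Hence $\E|Z|^k\le e\,k!$.
\end{itemize}
If $\sigma=0$ the cost is constant, so assume $\sigma>0$. The orbit $\{A_gY\}$ is a compact connected K\"ahler manifold on which $G$ acts holomorphically. Its normalized Liouville measure is the law of $A_gY$. Up to sign, $\langle X,\cdot\rangle$ is the Hamiltonian of the one-parameter group generated by $X$. If this group is a circle, the two results give
\begin{equation}\label{eq:haarmom}
\E_g\,|\langle X,A_gY\rangle|^k\le e\,k!\,\sigma^k .
\end{equation}
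Such $X$ are dense in $\h$, and both sides are continuous in $X$. So Eq.~\eqref{eq:haarmom} holds for all $X$.

Let $\mu$ be the minimum in Eq.~\eqref{eq:gorge}. If $\mu<2$ there is nothing to prove. Otherwise let $k$ be the largest even integer not exceeding $\mu$. Theorem~\ref{thm:main} gives $\lambda D^{k/2}\le2$. By Lemma~\ref{lem:moments},
\begin{equation}
\E\,(C-\bar C)^k\le(e\,k!+2)\sigma^k\le2(k\sigma)^k .
\end{equation}
Markov's inequality gives $\Vol_L(\delta)\le2(k\sigma/\delta)^k\le2e^{-k}\le2e^{2-\mu}\le15e^{-\mu}$. \qed

\section{Proof of Theorem~\ref{thm:unsat}}\label{app:unsat}

Put $k=\lfloor\delta^2M/(100N)\rfloor$. We may assume $k\ge1$, since otherwise the bound exceeds one. The hypothesis is invariant under conjugation, so it holds for each $R_\ell$. Number all gates of $U_L$ in time order. Let $\tilde H_j$ be the generator of gate $j$ conjugated by the preceding circuit, as in Lemma~\ref{lem:gate}. It depends only on earlier angles. With $\tilde O=U_L^\dagger OU_L$, we have
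\begin{equation}\label{eq:deriv}
\partial_j\tilde O=i[\tilde H_j,\tilde O],\qquad\partial_j^2\tilde O=-2(\tilde O-\tilde H_j\tilde O\tilde H_j).
\end{equation}

\textit{Selecting gates.} Divide the first $2NM$ blocks into $N$ windows, each made of $M$ pairs of blocks. We define states $\rho_0=\rho,\rho_1,\dots,\rho_N$, where $\rho_s$ depends only on the angles in the first $s$ windows. In window $s$, put $X=\rho_{s-1}-\openone/d$ and scan the gates in order. Select gate $j$ if it lies in the second block of a pair, no gate of that pair has been selected yet, and both of the following hold:
\begin{itemize}
\item[(a)] $|\Tr[\tilde H_j\omega\tilde H_i]|\le1/M$ for $\omega\in\{\rho,\rho_{s-1}\}$ and every gate $i$ already selected in this window;
\item[(b)] $\|[\tilde H_j,X]\|_2\ge\|X\|_2/b$.
\end{itemize}
Let $J_s$ be the set of selected gates, so that $|J_s|\le M$. Whether $j\in J_s$ depends only on the angles before $\theta_j$. Define the state
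\begin{equation}\label{eq:dephase}
\rho_s=\rho_{s-1}+\frac1{2M}\sum_{j\in J_s}\big(\tilde H_j\rho_{s-1}\tilde H_j-\rho_{s-1}\big).
\end{equation}

\textit{Many gates are selected.} Condition on all angles before a given pair, and let $R$ be the first block of the pair. The trace in (a) has the form $\Tr[O'RZR^\dagger]$. Here $O'$ is traceless, has norm one and is independent of $R$, while $Z$ is fixed and $\|Z\|_1\le1$. The Hermitian matrices $(Z+Z^\dagger)/2$ and $(Z-Z^\dagger)/2i$ are signed combinations of states with total weight at most one. So $\E\,|\Tr[O'RZR^\dagger]|^2\le2\eta$. By Markov's inequality and a union bound, except with probability $4bM^3\eta\le1/12$, all gates of the second block satisfy (a) against the gates selected in earlier pairs.

Next condition on the whole circuit $V$ before the second block $R'$. Then $\tilde R=V^\dagger R'V$ is a product of the $b$ unitaries $e^{-i\theta_j\tilde H_j}$ of that block. Since $\tilde H_j^2=\openone$, the triangle inequality gives
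\begin{equation}
\|\tilde RX\tilde R^\dagger-X\|_2\le\sum_j\|[\tilde H_j,X]\|_2 .
\end{equation}
The mean-zero hypothesis implies $\E\,\tilde RX\tilde R^\dagger=0$. The square of the left side thus has mean $2\|X\|_2^2$, and it never exceeds $4\|X\|_2^2$. So the left side is at least $\|X\|_2$ with probability at least $1/3$, and in that case some gate satisfies (b).

Each pair therefore contributes a gate with conditional probability at least $1/4$. Let $\mathcal B$ be the event that $|J_s|<M/8$ for some $s$. Comparison with a binomial variable and Hoeffding's inequality give
\begin{equation}
\beta:=\Pr(\mathcal B)\le Ne^{-M/32}.
\end{equation}

\textit{The dephased landscape is flat.} By Eq.~\eqref{eq:dephase}, $\rho_s-\openone/d$ is a convex combination of $X$ and the operators $\tilde H_jX\tilde H_j$. All of these have the same Hilbert--Schmidt norm, and $X$ has weight at least $1/2$. For vectors $x_i$ of equal norm $a$ and probabilities $p_i$, one has $\|\sum_ip_ix_i\|^2=a^2-\sum_{i<j}p_ip_j\|x_i-x_j\|^2$. Outside $\mathcal B$, condition (b) thus gives
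\begin{equation}
\|\rho_s-\openone/d\|_2^2\le\Big(1-\frac1{32b^2}\Big)\|\rho_{s-1}-\openone/d\|_2^2 .
\end{equation}
Put $C_s=\Tr[\tilde O\rho_s]$, so that $C_0=C$. Outside $\mathcal B$ we obtain $|C_N|\le\sqrt d\,e^{-N/(64b^2)}\le\delta/2$.

\textit{Integration by parts.} For $j$ in window $s$, the state $\rho_{s-1}$ does not depend on $\theta_j$. Equations~\eqref{eq:deriv} and~\eqref{eq:dephase} give
\begin{equation}
C_{s-1}-C_s=-\frac1{4M}\sum_{j\in J_s}\partial_j^2C_{s-1}.
\end{equation}
The event $j\in J_s$ does not depend on $\theta_j$ either. For a nondecreasing Lipschitz function $\varphi$ on $[-1,1]$, integration by parts in each $\theta_j$ therefore yields
\begin{equation}\label{eq:parts}
\E\big[(C_{s-1}-C_s)\varphi(C)\big]=\frac1{4M}\,\E\Big[\varphi'(C)\sum_{j\in J_s}\partial_jC_{s-1}\,\partial_jC\Big].
\end{equation}
Let $\omega\in\{\rho,\rho_{s-1}\}$. By (a), the Hilbert--Schmidt unit vectors $\tilde H_j\sqrt\omega$ with $j\in J_s$ have a Gram matrix of norm at most $2$. By Eq.~\eqref{eq:deriv}, $|\partial_j\Tr[\tilde O\omega]|$ is at most twice the modulus of the inner product of $\tilde H_j\sqrt\omega$ with $\tilde O\sqrt\omega$. Since $\|\tilde O\sqrt\omega\|_2\le1$, we get $\sum_{j\in J_s}(\partial_j\Tr[\tilde O\omega])^2\le8$. Applying the Cauchy--Schwarz inequality in Eq.~\eqref{eq:parts} and summing over $s$,
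\begin{equation}\label{eq:stein}
\E\big[(C-C_N)\varphi(C)\big]\le\frac{2N}M\,\E\,\varphi'(C).
\end{equation}

\textit{The tail bound.} Let $y_q=\E\,(C-\delta/2)_+^{2q}$ for $q\ge1$, and $y_0=1$. Take $\varphi(x)=(x-\delta/2)_+^{2q-1}$. Then $(C-C_N)\varphi(C)\ge(C-\delta/2)_+^{2q}-1_{\mathcal B}$. For $1\le q\le k$, Eq.~\eqref{eq:stein} gives
\begin{equation}
y_q\le\frac{4kN}M\,y_{q-1}+\beta\le\frac{\delta^2}{25}\,y_{q-1}+\beta .
\end{equation}
Hence $y_k\le(\delta^2/25)^k+2\beta$. By Markov's inequality,
\begin{equation}
\Pr(C\ge\delta)\le(4/25)^k+2Ne^{-M/32}(4/\delta^2)^k .
\end{equation}
Since $k\ge1$, we have $2N\le M/50\le e^{M/100}$. Since $\delta^2\ln(4/\delta^2)\le\ln4$ and $N\ge44$, we also have $k\ln(4/\delta^2)\le M/3000$. The second term is thus at most $e^{-M/50}\le e^{-k}$, and $\Pr(C\ge\delta)\le2e^{-k}$. The same holds for $-O$. Therefore $\Pr(|C|\ge\delta)\le4e^{-k}\le11e^{-\delta^2M/(100N)}$. \qed

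\section{Proof of Corollary~\ref{cor:u1}}\label{app:u1}

We reduce the second moment to a classical walk, in the manner of Refs.~\cite{nakata,lzl}. Let $\mathcal A$ be the space of operators on two copies of the system that commute with the exchange of the copies. The group acts on $\mathcal A$ by conjugation with $g\otimes g$, and $\mathcal A$ contains the symmetric square of $\h$.

Label computational basis states by $x\in\{\pm1\}^n$. On two copies we use the orthonormal basis of nonzero vectors $|xy\rangle_\pm\propto|xy\rangle\pm|yx\rangle$, indexed by unordered pairs. A \textit{sector} consists of the basis vectors with a given sign and a given unordered pair of weights. The projectors onto the sectors are invariant elements of $\mathcal A$.

Let $A\in\mathcal A$ be orthogonal to these projectors, with $\|A\|_2=1$. The average over gate $j$ is an orthogonal projection $P_j$ on $\mathcal A$. Put $A_j=P_j\cdots P_1A$ and $A_0=A$, and write $\|A_b\|_2^2=1-\epsilon^2$. We claim that $\epsilon\ge1/\poly(n)$.

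We have $\sum_j\|A_j-A_{j-1}\|_2^2=\epsilon^2$, so $\|A-A_j\|_2\le\sqrt b\,\epsilon$. Gate $j$ fixes $A_j$, and hence moves $A$ by at most $2\sqrt b\,\epsilon$, whatever its angle. A rotation generated by any $Z_iZ_{i'}$ is, up to a phase, a product of at most $2n$ gates of the ansatz, obtained by conjugating with swaps. Let $A'$ be the average of $A$ over all rotations generated by the $Z_i$ and the $Z_iZ_{i'}$. Then $A'$ is orthogonal to the sector projectors, and
\begin{equation}\label{eq:close}
\|A-A'\|_2\le\epsilon\poly(n),\qquad\|A'-P_jA'\|_2\le\epsilon\poly(n)\quad\text{for all }j .
\end{equation}

An entry $\langle xy|A'|x'y'\rangle$ vanishes unless $x_i+y_i=x_i'+y_i'$ and $x_ix_{i'}+y_iy_{i'}=x_i'x_{i'}'+y_i'y_{i'}'$ for all $i,i'$. By the first condition, the two pairs differ internally on the same set of sites, and all four strings agree outside it. By the second, $x'=x$ or $x'=-x$ on that whole set. So $\{x,y\}=\{x',y'\}$. As $A'$ also commutes with the exchange, it is diagonal in the basis $|xy\rangle_\pm$. Let $a(u)$ be its entry at the basis vector $u$. Then $a$ sums to zero over each sector.

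Let $\hat S_i=S_i\otimes\openone+\openone\otimes S_i$. Its eigenvalues lie in $[-2,2]$, so Eq.~\eqref{eq:close} gives
\begin{equation}\label{eq:dirichlet}
\sum_i\sum_{u,u'}|\langle u|\hat S_i|u'\rangle|^2\,|a(u)-a(u')|^2=\sum_i\|[\hat S_i,A']\|_2^2\le\epsilon^2\poly(n).
\end{equation}
If $u'\ne u$ is a basis vector obtained from $u$ by applying $S_i$ to one of its two strings, then $|\langle u|\hat S_i|u'\rangle|$ is $1$ or $\sqrt2$. The left side of Eq.~\eqref{eq:dirichlet} thus dominates the Dirichlet form of the graph with these edges.

We bound the gap of this graph with a consequence of the theorem of Caputo, Liggett and Richthammer~\cite{clr}. For a connected graph $\Gamma$ and $1\le k<|\Gamma|$, the Laplacian of the $k$-particle exclusion process on $\Gamma$ has the same spectral gap as the Laplacian of $\Gamma$. Let $\Gamma_k$ be the graph of strings of weight $k$ under adjacent swaps. It is an exclusion process on a path, so it is a single vertex or has gap $2-2\cos(\pi/n)\ge4/n^2$. There are three kinds of sector.
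\begin{itemize}
\item For weights $k\ne k'$, the graph is the Cartesian product of $\Gamma_k$ and $\Gamma_{k'}$.
\item For equal weights and sign $-$, it is the two-particle exclusion process on $\Gamma_k$.
\item For equal weights and sign $+$, we lift $a$ to a symmetric function on the Cartesian square of $\Gamma_k$. This doubles the Dirichlet form and does not decrease the distance from the constants.
\end{itemize}
Every sector with more than one vertex therefore has gap at least $2/n^2$. Equation~\eqref{eq:dirichlet} now gives $\|A'\|_2\le\epsilon\poly(n)$. With Eq.~\eqref{eq:close} we get $1\le\epsilon\poly(n)$, which is the claim.

So one block contracts the orthogonal complement of the sector projectors by a factor $1-1/\poly(n)$. By Lemma~\ref{lem:moments} for second moments, the ansatz saturates at polynomial depth, and Theorem~\ref{thm:equiv} applies. The contraction also shows that the sector projectors span the invariant elements of $\mathcal A$. Two copies of a pure input of weight $k$ therefore average, over $G$, to the normalized projector onto their sector. This is the same average as for a Haar-random state of weight $k$, so $\sigma^2\le\binom nk^{-1}$. Theorem~\ref{thm:gorge}, applied to the merged block with any leftover blocks absorbed in $O$, gives the bound on $\Vol_L(\delta)$. \qed

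\end{document}
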